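\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\trp}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\nst}{n_{\rm st}}
\newcommand{\thb}{\overline{\theta}}
\newcommand{\LSn}{\widehat{\theta}_n^{\rm (LS)}}
\newcommand{\spn}{{\rm span}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\prf}{\noindent{\bf Proof.} \ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{The nonlinear regression models with several factors\\ in which the adaptive Wynn algorithm always converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimators in the adaptive Wynn algorithm are known to be strongly consistent in generalized linear models, and under a condition of `saturated identifiability' which rules out a second factor. This paper determines all regular analytic models with at least two effective factors in which consistency holds on every experimental region. It holds whichever estimators the algorithm employs if and only if the model is a reparametrized generalized linear model, with a link that may depend on the design point. When the algorithm employs the least squares estimators themselves, it holds if and only if the model is `implicitly linear', i.e., the mean response solves an equation which is linear in suitable parameters. Every other model has a finite experimental region on which the parameter is identifiable and yet any estimators employed by the algorithm fail for a non-null set of parameter points. The Michaelis-Menten model with one additive covariate is of that kind. The core of the proof is a rigidity theorem: if $p$ generic mean responses determine the $p$ parameters, then the model is implicitly linear.
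\end{abstract}

\section{Introduction}
A locally D-optimal design for a nonlinear regression model depends on the unknown parameter. A standard remedy, going back to Box and Hunter \cite{BH}, alternates between estimating the parameter and performing one step of the algorithm of Wynn \cite{Wynn} at the current estimate. Pronzato \cite{Pronzato} studied the convergence of this `adaptive Wynn algorithm' on a finite experimental region, under an identifiability condition on saturated designs. Freise, Gaffke, and Schwabe \cite{FGS} treated compact regions under the same condition. They showed that the least squares estimators are then strongly consistent, no matter which estimators drive the algorithm. Generalized linear models are covered by \cite{FGS-glm} and by the published version of \cite{FGS}, and the same two model classes underlie \cite{FGS-p}. Li and Zhao \cite{LZ} analyse more general greedy rules on a finite region under structural assumptions on the likelihood. All these papers give sufficient conditions. Here we ask for which models such convergence theorems can be true, and we answer the question for models with at least two factors.

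Let $\mu(x,\theta)$ be the mean response at a point $x$ of the experimental region $\cX$, where $\theta$ belongs to the parameter space $\Theta$. Let $f_\theta(x)f_\theta^\trp(x)$, with $f_\theta(x)\in\R^p$, be the information matrix of one observation. The basic conditions of \cite{FGS} can be summarized as follows.
\begin{itemize}
\item[(B)] $\cX$ and $\Theta$ are compact metric spaces, $\mu(x,\theta)$ and $f_\theta(x)$ are continuous in $(x,\theta)$, and $f_\theta(\cX)$ spans $\R^p$ for each $\theta$.
\end{itemize}
For a probability measure $\xi$ on $\cX$ put $M(\xi,\theta)=\int f_\theta f_\theta^\trp\,{\rm d}\xi$. For given $\theta$ exactly one of these matrices has maximal determinant. It is denoted by $M_*(\theta)$. By $\xi_n$ we denote the empirical distribution of the first $n$ design points.\\[1ex]
\underline{Adaptive Wynn algorithm.}
\begin{itemize}
\item[(o)] {\em Initialization:} Responses are observed at fixed points $x_1,\ldots,x_{\nst}$ for which $M(\xi_{\nst},\theta)$ is nonsingular at every $\theta\in\Theta$.
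\item[(i)] {\em Iteration:} For $n\ge\nst$ an estimate $\theta_n=\widehat\theta_n(x_1,y_1,\ldots,x_n,y_n)\in\Theta$ is computed, and the next response $y_{n+1}$ is observed at a point
\[
x_{n+1}\in\arg\max_{x\in\cX}\ f_{\theta_n}^\trp(x)\,M^{-1}(\xi_n,\theta_n)\,f_{\theta_n}(x).
\]
\end{itemize}
The $\widehat\theta_n$ are called the {\em employed} estimators. They may or may not be the least squares estimators $\LSn$, which minimize $S_n(\theta)=\sum_{i\le n}(y_i-\mu(x_i,\theta))^2$ over $\Theta$. All estimators and all choices among ties are measurable functions of the data.

For a $p$-tuple $z=(z_1,\ldots,z_p)$ of design points we write
\[
\mu(z,\theta)=\bigl(\mu(z_1,\theta),\ldots,\mu(z_p,\theta)\bigr)^\trp,\qquad
\Delta(z,\theta)=\det\bigl[f_\theta(z_1),\ldots,f_\theta(z_p)\bigr].
\]
Saturated identifiability (SI), the condition of \cite{Pronzato,FGS}, requires $\mu(z,\cdot)$ to be injective whenever the $z_j$ are distinct. It cannot hold if $\cX\subseteq\R^k$ and $\Theta\subseteq\R^p$ have interior points and $k,p\ge2$. This follows by the argument of Mairhuber \cite{Mairhuber}: two of the $z_j$ can be exchanged along a path without collisions, and the exchange would reverse the orientation of $\mu(z,\cdot)$. We shall use two successively weaker conditions.
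\begin{itemize}
\item[(SI1)] If $\Delta(z,\tau)\ne0$ for some parameter point $\tau$, then $\mu(z,\cdot)$ is injective.
\item[(SI2)] If $\Delta(z,\theta)\ne0$ and $\mu(z,\theta')=\mu(z,\theta)$, then $\theta'=\theta$.
\end{itemize}

Our main results concern a mean response given on open sets, from which the experimenter selects $\cX$ and $\Theta$. For these results $f_\theta(x)$ is the gradient and $H_\theta(x)$ the Hessian matrix of $\mu(x,\theta)$ w.r.t.\ $\theta$, and we assume the following.
\begin{itemize}
\item[(R1)] $\mu$ is real analytic on $\cU\times\cT$, where $\cU\subseteq\R^k$ and $\cT\subseteq\R^p$ are open and connected, and $\cT$ is simply connected.
\item[(R2)] $f_\theta(x)\ne0$ everywhere, $f_\theta(\cU)$ spans $\R^p$ for each $\theta\in\cT$, and different $\theta\in\cT$ yield different functions $\mu(\cdot,\theta)$.
\item[(MF)] At some $(x,\theta)$, the vector $f_\theta(x)$ and its $k$ partial derivatives w.r.t.\ $x$ span a space of dimension at least three.
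\end{itemize}
Here `MF' stands for `multi-factor'. The condition says that the direction of $f_\theta(x)$ varies in at least two dimensions with $x$, so it entails $k\ge2$ and $p\ge3$. An {\em experiment} is a pair of compact sets $\cX\subseteq\cU$, $\Theta\subseteq\cT$ which satisfies (B) and for which the restriction of $\mu(\cdot,\theta)$ to $\cX$ determines $\theta\in\Theta$.

Let $\cY=\{(x,\mu(x,\theta)):x\in\cU,\ \theta\in\cT\}$, an open subset of $\R^{k+1}$, and let $\partial_u$ denote the derivative w.r.t.\ $\theta$ in direction $u$. We call the model {\em generalized linear} or {\em implicitly linear}, resp., if the following holds.
\begin{itemize}
\item[(GL)] There are analytic maps $\beta:\cT\to\R^p$, $h:\cU\to\R^p$, and $g:\cY\to\R$ with $\partial g/\partial y>0$, such that \ $g\bigl(x,\mu(x,\theta)\bigr)=h^\trp(x)\,\beta(\theta)$.
\item[(IL)] There are analytic maps $b:\cT\to\R^{p+1}$ and $\Phi:\cY\to\R^{p+1}\setminus\{0\}$, with $[b,\partial b/\partial\theta_1,\ldots,\partial b/\partial\theta_p]$ nonsingular everywhere, such that \ $\Phi^\trp\bigl(x,\mu(x,\theta)\bigr)\,b(\theta)=0$.
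\end{itemize}
In suitable local parameters $\beta_1,\ldots,\beta_p$, condition (IL) says that $y=\mu(x,\theta)$ solves
\[
\Phi_0(x,y)+\beta_1\Phi_1(x,y)+\ldots+\beta_p\Phi_p(x,y)=0 .
\]
This includes (GL) and the rational models of chemical kinetics.

Under (R1), (R2), and (MF) we prove the following. The least squares estimators are strongly consistent in every experiment, whichever estimators are employed, if and only if (GL) holds (Theorem \ref{thm-any}). When they are themselves employed, they are strongly consistent in every experiment if and only if (IL) holds (Theorem \ref{thm-main}). If (IL) fails, then no other choice of estimators rescues the algorithm, and neither does restricting the model to small open subsets of $\cU$ and $\cT$. Both classes can be recognized from a linear condition on $f_\theta$ and $H_\theta$. These results concern all experiments in a model. They do not decide what happens on one prescribed region, and they do not describe the structure of models without (MF).

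The main work is to show that (SI1) forces (GL) and that (SI2) forces (IL) (Theorems \ref{thm-GL} and \ref{thm-IL}). This is also of interest for identifiability theory. Sontag \cite{Sontag} showed that $2p+1$ generic observations suffice in any analytic model, and for algebraic models $p+1$ generic linear measurements identify a given point \cite{GGU}. We obtain the multi-factor models for which $p$ suffice. An algebraic forerunner is the theorem of Enriques \cite{Enriques}: a $p$-dimensional algebraic system of irreducible curves on a surface, $p\ge2$, is linear if exactly one of its curves passes through $p$ generic points. That theorem counts all complex solutions. Our hypothesis counts only real solutions in an arbitrarily small open set, and with this hypothesis the conclusion is false for curves (Example 3 below).

The passage from a connection to linearizing coordinates is due to Weyl \cite{Weyl}. Its use for families of hypersurfaces is known from web geometry, see Pirio \cite{Pirio}. There the existence and the flatness of a compatible connection are conditions to be checked. Here both are deduced from identifiability.

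Section 2 provides the tools, Section 3 the structure theorems, and Section 4 the convergence theorems together with examples.

\section{Auxiliary results}
The first two lemmas deal with single paths of the algorithm, whose estimates $\theta_n$ may be arbitrary. Part (a) of the first rests on the inequality behind Lemma 2.2 of \cite{FGS}. Part (b) is essentially Corollary 3.2 of \cite{FGS-glm}.

\begin{lemma}\quad\label{lem-path}\\
Assume (B). There are $c>0$ and $n_0$ such that on every path the following holds.\\
(a) For each $n\ge n_0$ there is an $i$ with $\max\{cn,\nst\}\le i<n$ and $\lambda_{\min}\bigl(M(\xi_i,\theta_i)\bigr)\ge c$.\\
(b) If $\theta_n\to\tau$, then $M(\xi_n,\tau)\to M_*(\tau)$.
\end{lemma}

\prf (a) By (B), $\kappa=\min_{\|v\|=1,\,\theta}\max_x(v^\trp f_\theta(x))^2$ is positive. Cover $\cX$ by $q$ sets, on each of which $\|f_\theta(x)-f_\theta(x')\|\le\sqrt\kappa/2$ for all $\theta$. Let $n\ge n_0=2q\nst$. One of the sets, $S$ say, contains $x_l$ for at least $n/q$ indices $l\le n$. Let $i+1$ be the largest such index. Then $i\ge n/(2q)\ge\nst$ and $\xi_i(S)\ge1/(2q)$.

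Put $M=M(\xi_i,\theta_i)$, $\lambda=\lambda_{\min}(M)$, and $|a|=(a^\trp M^{-1}a)^{1/2}$. Using a unit eigenvector for $\lambda$, the iteration rule gives $|f_{\theta_i}(x_{i+1})|\ge\sqrt{\kappa/\lambda}$. Since $|a|\le\|a\|/\sqrt\lambda$, we get $|f_{\theta_i}(x)|\ge\frac12\sqrt{\kappa/\lambda}$ on $S$. Hence $p=\int|f_{\theta_i}|^2{\rm d}\xi_i\ge\kappa/(8q\lambda)$, which proves (a).

(b) Put $M_n=M(\xi_n,\tau)$. With $i$ from (a) we have $\lambda_{\min}(M(\xi_n,\theta_i))\ge c^2$, so $\lambda_{\min}(M_n)\ge c^2/2$ for large $n$. Let $L_n=\log\det M_*(\tau)-\log\det M_n\ge0$ and $d_n=f_\tau^\trp(x_{n+1})M_n^{-1}f_\tau(x_{n+1})$. The $d_n$ are bounded, and
\[
d_n+o(1)\ \ge\ \max_x f_\tau^\trp(x)M_n^{-1}f_\tau(x)\ \ge\ \tr\bigl(M_n^{-1}M_*(\tau)\bigr)\ \ge\ p+L_n .
\]
Moreover, $L_n-L_{n+1}=\log(1+d_n/n)-p\log(1+1/n)=(d_n-p)/(n+1)+O(n^{-2})$. So $(n+1)L_{n+1}\le nL_n+o(1)$, whence $L_n\to0$. The uniqueness of $M_*(\tau)$ gives (b).
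\eop

For the rest of this section and in Section 3 we assume (R1), (R2), and (MF). Call $(z,\tau)\in\cU^p\times\cT$ {\em nondegenerate} if both $\Delta(z,\tau)$ and its gradient w.r.t.\ $z_1$ are nonzero. For each $\tau$ this holds on a dense set of $z$, because $\Delta(\cdot,\tau)$ is analytic, is not identically zero, and vanishes for $z_1=z_2$.

\begin{lemma}\quad\label{lem-trap}\\
Let $\Theta\subseteq\cT$ be compact, $\tau\in\Theta$, and $(z,\tau)$ nondegenerate. There are an experiment $(\cX,\Theta)$ with finite $\cX$ and a neighbourhood $N$ of $\tau$ in $\Theta$ with the following property. On every path for which $\theta_n$ converges to a point of $N$, all but finitely many $x_i$ lie in $\{z_1,\ldots,z_p\}$.
\end{lemma}

\prf Put $c(x,\theta)=[f_\theta(z_1),\ldots,f_\theta(z_p)]^{-1}f_\theta(x)$. The first component of $c(x,\tau)$ equals $\Delta((x,z_2,\ldots,z_p),\tau)/\Delta(z,\tau)$, and $c(z_1,\tau)$ is the first unit vector. So $\|c(\cdot,\tau)\|^2$ has value one and a nonzero gradient at $z_1$. Thus the open set $O=\{x\in\cU:\|c(x,\tau)\|<1\}$ is nonempty. By analyticity (R2) remains true with $O$ in place of $\cU$.

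By compactness there is a finite set $F\subseteq O$ such that $f_\theta(F)$ spans $\R^p$ for all $\theta\in\Theta$. Then $\theta\mapsto(\mu(x,\theta))_{x\in F}$ is locally injective on $\Theta$. The pairs of distinct points of $\Theta$ which it does not separate therefore form a compact set. Each such pair, along with all nearby pairs, is separated by some point of $O$. After adding finitely many points of $O$ to $F$, the set $\cX=F\cup\{z_1,\ldots,z_p\}$ gives an experiment.

Choose $N$ such that $\Delta(z,\theta)\ne0$ and $\|c(x,\theta)\|<1$ for all $\theta\in N$ and $x\in F$. At $\theta\in N$ the uniform design on $z_1,\ldots,z_p$ has variance function $p\|c(x,\theta)\|^2\le p$. So it is locally D-optimal by the Kiefer-Wolfowitz equivalence theorem. If $\theta_n\to\theta$, then by Lemma \ref{lem-path}(b) the function maximized in the iteration converges to $p\|c(x,\theta)\|^2$. This limit equals $p$ at the $z_j$ and is smaller on $F$.
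\eop

We turn to the geometric tools. Let $\cT_0$ be the nonempty open set of those $\theta$ for which the condition in (MF) holds at some $x$. When $\theta$ is fixed we write $f$ and $H$ for $f_\theta$ and $H_\theta$. Two elementary facts will be used repeatedly.
\begin{itemize}
\item[(E1)] If a homogeneous polynomial map $A$ on a space of dimension at least two satisfies $A(w)\in\spn(w)$ for all $w\neq0$, then $A(w)=q(w)\,w$ with a polynomial $q$. This follows from $w_1A_j=w_jA_1$. For linear $A$ the factor $q$ is constant.
\item[(E2)] As $a,a'$ run through $\R^p$, the vector $(f^\trp a)\,a'-(f^\trp a')\,a$ runs through $f^\perp$. So an identity required for all $u\in f_\theta(x)^\perp$ can be written as a family of unconditional identities, which are analytic in $(x,\theta)$ if its coefficients are.
\end{itemize}

\begin{lemma}\quad\label{lem-gen}\\
Let $d=1$ and $\theta\in\cT$, or let $d=2$ and $\theta\in\cT_0$. The following holds for all $(z_1,\ldots,z_{p-d})$ in a dense open subset of $\,\cU^{p-d}$. The vectors $f(z_j)$ are linearly independent. If $u_1,\ldots,u_d$ is a basis of their orthogonal complement, then for all nearby $u_1',\ldots,u_d'$ there are points $z_j'$, depending analytically on $u_1',\ldots,u_d'$, such that the $f(z_j')$ form a basis of $\{u_1',\ldots,u_d'\}^\perp$.
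\end{lemma}

\prf Let $J(x)$ be the Jacobian of $f$ w.r.t.\ $x$. We require that the $f(z_j)$ be independent and that, for each $j$, the matrix $[f(z_1),\ldots,f(z_{p-d}),J(z_j)]$ have rank $p$. Then $x\mapsto(f^\trp(x)u_1,\ldots,f^\trp(x)u_d)$ has a surjective derivative at each $z_j$, and the implicit function theorem yields the $z_j'$.

Each requirement says that some analytic function on the connected set $\cU^{p-d}$ is nonzero. So it suffices to meet them one at a time. Independence is possible by (R2). Next, $[f(x),J(x)]$ has rank at least $d+1$ at some $x$. For $d=2$ this is the definition of $\cT_0$. For $d=1$ it holds because otherwise $f/\|f\|$ would be constant. Take this $x$ as $z_j$. By (R2) the other $p-d-1$ points can be chosen to raise the rank to $p$.
\eop

In particular, the vectors $u$ for which $u^\perp$ is spanned by values of $f$ form a set with interior points. For $\theta\in\cT_0$ the same is true of the pairs $(u,v)$ for which $\{u,v\}^\perp$ is so spanned. A polynomial identity verified for such vectors or pairs is therefore valid for all.

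The next lemma is the decisive use of the second factor. For $m=2$, the third derivative in its proof is the obstruction familiar from the geometry of paths of Douglas \cite{Douglas}.

\begin{lemma}\quad\label{lem-poly}\\
Let $\theta\in\cT_0$, and let $Q(x,u)$ be a homogeneous polynomial of degree $m\ge1$ in $u\in\R^p$ whose coefficients are analytic in $x\in\cU$. Suppose that for every $u\ne0$ such that $u^\perp$ is spanned by values of $f$, there is a vector $a(u)$ with
\begin{equation}
Q(x,u)=f^\trp(x)\,a(u)\quad\mbox{for all $x$ with }f^\trp(x)\,u=0. \label{eq-poly}
\end{equation}
Then there is a homogeneous polynomial map $A:\R^p\to\R^p$ of degree $m$ such that $Q(x,u)=f^\trp(x)A(u)$ for all $x$ and $u$ with $f^\trp(x)\,u=0$.
\end{lemma}

\prf Choose $(z_1,\ldots,z_{p-1})$ as in Lemma \ref{lem-gen} for $d=1$, such that its first $p-2$ entries are as in that lemma for $d=2$. Let $u_0\ne0$ be orthogonal to all $f(z_j)$, and put $W=u_0^\perp$. Let $w_0\in W\setminus\{0\}$ be orthogonal to $f(z_1),\ldots,f(z_{p-2})$.

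For $s\in W$ in a small ball around zero, there are analytic points $z_j(s)$ such that the $f(z_j(s))$ form a basis of $(u_0+s)^\perp$. So $a(u_0+s)$ exists and is unique up to multiples of $u_0+s$. Let $G(s)$ be its representative in $W$. It solves the nonsingular linear system $f^\trp(z_j(s))\,G(s)=Q(z_j(s),u_0+s)$ and is thus analytic in $s$. Within this proof $\partial_w$ denotes the derivative w.r.t.\ $s$ in direction $w$.

For $s$ near zero and $w\in W$ near $w_0$, the space $\{u_0+s,w\}^\perp$ is spanned by vectors $f(x)$. For each of these $x$, equation (\ref{eq-poly}) gives
\[
f^\trp(x)\,G(s+tw)=Q(x,u_0+s+tw)\quad\mbox{for all small }t.
\]
The r.h.s.\ is a polynomial of degree at most $m$ in $t$. Hence $\partial_w^{m+1}G(s)$ lies in $\spn(u_0+s,w)\cap W=\spn(w)$. This is a polynomial identity in $w$, so it holds for all $w\in W$. By (E1),
\[
\partial_w^{m+1}G(s)=q(s,w)\,w,\qquad \partial_w^{m+2}G(s)=r(s,w)\,w,
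\]
where $q$ is analytic in $s$ and a homogeneous polynomial of degree $m$ in $w$, and $r=\partial_wq$.

Since $\dim W\ge2$, we can differentiate the second equation w.r.t.\ the vector $w$ in a direction $v\in W$ not parallel to $w$. The l.h.s.\ gives $(m+2)\,\partial_v\partial_w^{m+1}G(s)$, a multiple of $w$ by the first equation. The r.h.s.\ gives $r(s,w)\,v$ plus a multiple of $w$. So $r=0$. Thus $G$ is a polynomial of degree at most $m+1$, and its part of degree $m+1$ is $q_0(s)\,s$ with $q_0=q(0,\cdot)/(m+1)!$.

The map $G(s)-q_0(s)(u_0+s)$ has degree at most $m$. So it equals $A(u_0+s)$ for a homogeneous polynomial map $A$ of degree $m$. The asserted identity holds for this $A$ if $u$ belongs to an open cone containing $u_0$. For $x$ near $z_1$ the cone meets $f(x)^\perp$, so the identity holds on all of $f(x)^\perp$. By (E2) it extends to all $x\in\cU$.
\eop

We shall be led to the equation
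\begin{equation}
u^\trp H_\theta(x)\,v\,=\,f_\theta^\trp(x)\,\Gamma_\theta(u,v), \label{eq-H}
\end{equation}
where $\Gamma_\theta:\R^p\times\R^p\to\R^p$ is a symmetric bilinear map which does not depend on $x$. If (\ref{eq-H}) holds for all $x,u,v$, then the intrinsic curvature of Bates and Watts \cite{BW} vanishes at $\theta$. We need two weaker versions.
\begin{itemize}
\item[(H1)] For each $\theta$ there is a $\Gamma_\theta$ such that (\ref{eq-H}) holds whenever $f_\theta^\trp(x)\,u=0$.
\item[(H2)] For each $\theta$ there is a $\Gamma_\theta$ such that (\ref{eq-H}) holds whenever $f_\theta^\trp(x)\,u=f_\theta^\trp(x)\,v=0$.
\end{itemize}

\begin{lemma}\quad\label{lem-ana}\\
If the requirement of (H1) or (H2) is met for all $\theta$ in a nonempty open set, then it is met on all of $\,\cT$, with $\Gamma_\theta$ analytic in $\theta$. In the case of (H2) one can also achieve $\tr\Gamma_\theta(u,\cdot)=0$ for all $u$.
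\end{lemma}

\prf Adding $\ell(u)v+\ell(v)u$ to $\Gamma(u,v)$, with a linear form $\ell$, preserves (H2) and adds $(p+1)\ell(u)$ to the trace. So in the case of (H2) we may include the trace condition. By (E2) we have in both cases a system of linear equations for $\Gamma_\theta$ whose coefficients are analytic in $\theta$.

At any $\theta$, a solution of the homogeneous system satisfies $f^\trp(x)\Gamma(u,u)=0$ whenever $f^\trp(x)u=0$. By Lemma \ref{lem-gen} with $d=1$ and by (E1), it has the form $\ell(u)v+\ell(v)u$. For (H2) the trace condition gives $\ell=0$. For (H1) the form $\ell$ vanishes on every $f(x)^\perp$, so again $\ell=0$.

Hence, on a ball around any given point of $\cT$, some square subsystem is nonsingular and has an analytic solution. If the full system is solvable on a nonempty open part of the ball, this solution satisfies all equations there, and thus on the whole ball. The lemma follows since $\cT$ is connected.
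\eop

An analytic $\Gamma$ defines the torsion-free connection $D_uv=\partial_uv+\Gamma(u,v)$ on vector fields over $\cT$. Its curvature $R(u,v)=D_uD_v-D_vD_u-D_{[u,v]}$ is a tensor and satisfies the two Bianchi identities. The following lemma is a version of Weyl's theorem \cite{Weyl}.

\begin{lemma}\quad\label{lem-weyl}\\
Suppose that $R(u,v)w=P(v,w)u-P(u,w)v$, where $P$ is a symmetric bilinear form which is analytic in $\theta$. Then there is an analytic $b:\cT\to\R^{p+1}$, with $[b,\partial b/\partial\theta_1,\ldots,\partial b/\partial\theta_p]$ nonsingular everywhere, such that
\begin{equation}
\partial_u\partial_vb\,=\,\partial_{\Gamma(u,v)}b-P(u,v)\,b\quad\mbox{for all }u,v\in\R^p. \label{eq-b}
\end{equation}
If $P=0$, the first component of $b$ can be taken to be the constant $1$.
\end{lemma}

\prf By the second Bianchi identity, the cyclic sum over $a,u,v$ of $(D_aP)(v,w)\,u-(D_aP)(u,w)\,v$ vanishes. Since $p\ge3$ we can take $a,u,v$ independent, and we get $(D_uP)(v,w)=(D_vP)(u,w)$. On pairs $(\varphi,\alpha)$ of a function and a one-form, consider the connection
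\[
\widetilde D_u(\varphi,\alpha)=\bigl(\partial_u\varphi-\alpha(u),\ D_u\alpha+\varphi P(u,\cdot)\bigr).
\]
The first component of its curvature vanishes because $\Gamma$ and $P$ are symmetric. The second, evaluated at $w$, is
\[
-\alpha\bigl(R(u,v)w\bigr)+P(v,w)\alpha(u)-P(u,w)\alpha(v)+\varphi\bigl[(D_uP)(v,w)-(D_vP)(u,w)\bigr]=0 .
\]
As $\cT$ is simply connected, there are $p+1$ analytic parallel sections which are independent at every point. They have $\alpha={\rm d}\varphi$, and their functions $\varphi$ are the components of $b$. If $P=0$, then $(1,0)$ is parallel.
\eop

\begin{lemma}\quad\label{lem-fac}\\
Let $\Psi$ be an analytic vector-valued map on $\cU\times\cT$ with $\partial_u\Psi(x,\theta)=0$ whenever $f_\theta^\trp(x)u=0$. Then $\Psi(x,\theta)=\Phi(x,\mu(x,\theta))$ for an analytic map $\Phi$ on $\cY$.
\end{lemma}

\prf The map $(x,\theta)\mapsto(x,\mu(x,\theta))$ is a submersion, so the assertion holds locally. It remains to show that $\mu(x,\theta)=\mu(x,\theta')$ implies $\Psi(x,\theta)=\Psi(x,\theta')$. Join $\theta$ to $\theta'$ by a chain of small connected open sets $B_1,\ldots,B_L$, consecutive ones overlapping, such that $\Psi(x,\cdot)=\varphi_l(\mu(x,\cdot))$ on $B_l$. Here $\varphi_l$ is analytic on the open interval $\mu(x,B_l)$, and $\varphi_l=\varphi_{l+1}$ on a nonempty open set. The intersection of two intervals is connected. So, by induction and the identity theorem, all $\varphi_l$ are restrictions of one function on the union of these intervals.
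\eop

\section{Identifiability and the structure of the model}
In this section (SI1) and (SI2) refer to all design points in $\cU$ and all parameter points in $\cT$.

\begin{theorem}\quad\label{thm-IL}\\
Assume (R1), (R2), and (MF). The following statements are equivalent.\\
(a) For a dense set of pairs $(z,\theta)\in\cU^p\times\cT$, the equation $\mu(z,\theta')=\mu(z,\theta)$ has no solution $\theta'\ne\theta$ in $\cT$.\\
(b) Condition (SI2) holds.\\
(c) Condition (H2) holds.\\
(d) The model is implicitly linear, i.e., (IL) holds.
\end{theorem}

\prf Since $\Delta\ne0$ on a dense set, (b) implies (a). Suppose that (b) fails, so that $\Delta(z^0,\theta^0)\ne0$ and $\mu(z^0,\theta^1)=\mu(z^0,\theta^0)$ with $\theta^1\ne\theta^0$. The implicit function theorem gives an analytic map $\psi$, with values near $\theta^0$, such that
\begin{equation}
\mu\bigl(z,\psi(z,\theta)\bigr)=\mu(z,\theta)\quad\mbox{for all $(z,\theta)$ near }(z^0,\theta^1). \label{eq-alias}
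\end{equation}
So (a) fails. The rest of the proof has four steps.\\[.5ex]
\underline{Step 1.} (SI2) implies (H2).\\
\underline{Step 2.} Under (H2), the curvature has the form required in Lemma \ref{lem-weyl}.\\
\underline{Step 3.} (H2) implies (IL).\\
\underline{Step 4.} (IL) implies (SI2).\\[.5ex]
\underline{Ad Step 1.} Fix $\theta\in\cT_0$, and let $f(z_1),\ldots,f(z_{p-1})$ be a basis of $u^\perp$. Near $\theta$, the parameter points with the same mean responses at $z_1,\ldots,z_{p-1}$ form an analytic curve $\gamma(t)$ with $\gamma(0)=\theta$ and $\gamma'(0)=u$. Let $f^\trp(x)u=0$ and $\varphi(t)=\mu(x,\gamma(t))$. Then $\varphi'(0)=0$.

Suppose that $\varphi''(0)\ne0$. Then there are arbitrarily small $t\ne t'$ with $\varphi(t)=\varphi(t')$ and $\varphi'(t)\ne0$. For $z=(z_1,\ldots,z_{p-1},x)$ we get $\mu(z,\gamma(t))=\mu(z,\gamma(t'))$. Also $\Delta(z,\gamma(t))\ne0$, since the first $p-1$ gradients are independent and orthogonal to $\gamma'(t)$ while the last is not orthogonal to it. This contradicts (SI2). Hence
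\[
0=\varphi''(0)=u^\trp H(x)\,u+f^\trp(x)\,\gamma''(0).
\]
As $\gamma''(0)$ does not depend on $x$, Lemma \ref{lem-poly} applies to $Q(x,u)=u^\trp H(x)u$. Polarization of the resulting quadratic map gives $\Gamma_\theta$ for $\theta\in\cT_0$. Lemma \ref{lem-ana} yields (H2).\\[.5ex]
\underline{Ad Step 2.} Take the analytic trace-free $\Gamma$ of Lemma \ref{lem-ana}. Fix $x$, and call a vector field $u$ on $\cT$ tangent if $f_\theta^\trp(x)u(\theta)\equiv0$. Differentiating this identity along a field $v$ gives
\begin{equation}
f^\trp D_vu\,=\,f^\trp\Gamma(u,v)-u^\trp Hv . \label{eq-tang}
\end{equation}
So, by (H2), $D_vu$ is tangent if $u$ and $v$ are, and so is $[u,v]$. Hence $R(u,v)v\in f(x)^\perp$ for all vectors $u,v\in f(x)^\perp$. By Lemma \ref{lem-gen} with $d=2$,
\[
R(u,v)v\in\spn(u,v)\quad\mbox{for all }u,v\in\R^p .
\]
This holds first for $\theta\in\cT_0$, and then on $\cT$ by analyticity.

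For $v\ne0$ the map $u\mapsto R(u,v)v$ therefore induces a scalar on $\R^p/\spn(v)$, by (E1). The scalar is the trace of the map divided by $p-1$. So it equals $P(v,v)$ for a symmetric bilinear form $P$ which is analytic in $\theta$. Put
\[
C(u,v)w=R(u,v)w-P(v,w)u+P(u,w)v .
\]
Then $C(u,v)v\in\spn(v)$. By (E1), $C(u,v)v=B(u,v)\,v$ with a bilinear form $B$, and $B$ is skew since $C(v,v)=0$. The tensor $C$ is skew in $u,v$ and satisfies the first Bianchi identity. Together with polarization this gives
\begin{align*}
3\,C(u,v)w&=\bigl[C(u,v)w+C(u,w)v\bigr]-\bigl[C(v,u)w+C(v,w)u\bigr]\\
&=2B(u,v)\,w+B(u,w)\,v-B(v,w)\,u .
\end{align*}
Taking the trace in $w$ yields $3\,\tr C(u,v)=2(p+1)B(u,v)$. On the other hand, with $\Gamma_u=\Gamma(u,\cdot)$ for constant $u$, we have $R(u,v)=\partial_u\Gamma_v-\partial_v\Gamma_u+[\Gamma_u,\Gamma_v]$, which has trace zero. Since $P$ is symmetric, $\tr C(u,v)=0$. Thus $B=0$ and $C=0$.\\[.5ex]
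\underline{Ad Step 3.} Take $b$ from Lemma \ref{lem-weyl}. Define the analytic, nowhere vanishing map $\Psi:\cU\times\cT\to\R^{p+1}$ by
\begin{equation}
\Psi^\trp b=0,\qquad \Psi^\trp\partial_ub=f^\trp u\quad\mbox{for all }u\in\R^p. \label{eq-Psi}
\end{equation}
Differentiating in a direction $v$ and using (\ref{eq-b}), we get
\begin{equation}
(\partial_v\Psi)^\trp b=-f^\trp v,\qquad(\partial_v\Psi)^\trp\partial_ub=u^\trp Hv-f^\trp\Gamma(u,v). \label{eq-dPsi}
\end{equation}
Let $f^\trp v=0$. By (H2), both $\Psi$ and $\partial_v\Psi$ are orthogonal to the $p$-dimensional space spanned by $b$ and the $\partial_ub$, $u\in f^\perp$. So they are parallel, and $\partial_v(\Psi/\|\Psi\|)=0$. Lemma \ref{lem-fac} gives $\Psi/\|\Psi\|=\Phi(x,\mu(x,\theta))$, and (IL) follows.\\[.5ex]
\underline{Ad Step 4.} Differentiating the equation in (IL) yields
\begin{equation}
\Phi^\trp\partial_ub=-\chi\,f^\trp u,\qquad\mbox{where }\ \chi=(\partial\Phi/\partial y)^\trp b . \label{eq-chi}
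\end{equation}
Here $\chi\ne0$, for otherwise $\Phi$ would be orthogonal to a basis of $\R^{p+1}$. Let $\Delta(z,\theta)\ne0$ and $\mu(z_j,\theta)=\mu(z_j,\theta')=y_j$ for all $j$. By (\ref{eq-chi}) the $p$ vectors $\Phi(z_j,y_j)$ are independent. They are orthogonal to $b(\theta)$ and to $b(\theta')$, so these two vectors are parallel. Thus $y=\mu(x,\theta)$ and $y=\mu(x,\theta')$ both solve $\Phi^\trp(x,y)\,b(\theta)=0$, and both pass through $(z_1,y_1)$. Since $\chi\ne0$ they coincide near $z_1$, hence on $\cU$. By (R2), $\theta'=\theta$.
\eop

The next theorem shows what remains of (SI) with several factors if it is demanded only for a dense set of saturated designs.

\begin{theorem}\quad\label{thm-GL}\\
Assume (R1), (R2), and (MF). The following statements are equivalent.\\
(a) The map $\mu(z,\cdot)$ is injective on $\cT$ for a dense set of $z\in\cU^p$.\\
(b) Condition (SI1) holds.\\
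(c) Condition (H1) holds.\\
(d) The model is generalized linear, i.e., (GL) holds.
\end{theorem}

\prf Clearly (b) implies (a). We close the circle in three steps.\\[.5ex]
\underline{Step 1.} Statement (a) implies (H1).\\
\underline{Step 2.} (H1) implies (GL).\\
\underline{Step 3.} (GL) implies (SI1).\\[.5ex]
\underline{Ad Step 1.} Fix $\theta\in\cT_0$. Let $f(z_1),\ldots,f(z_{p-1})$ be a basis of $u^\perp$, and let $z_p$ be any point with $f^\trp(z_p)u=0$. The difference quotient
\[
r(z',\theta',u',t)=\bigl(\mu(z',\theta'+tu')-\mu(z',\theta')\bigr)/t
\]
extends analytically to $t=0$ and vanishes at $(z,\theta,u,0)$. Its derivative w.r.t.\ $(\theta',u')$ at that point is the linear map
\[
(v,a)\longmapsto\bigl(u^\trp H(z_j)\,v+f^\trp(z_j)\,a\bigr)_{1\le j\le p}.
\]
If this map were onto, then for all $z'$ near $z$ and all small $t\ne0$ the equation $r=0$ would have a solution with $u'\ne0$. That contradicts (a). So its range is the $(p-1)$-dimensional space obtained already for $v=0$. An element of that space is zero if its first $p-1$ coordinates are. Given $v$, choose $a$ with $u^\trp H(z_j)v=f^\trp(z_j)a$ for $j<p$. The same equation then holds for every choice of $z_p$.

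Now apply Lemma \ref{lem-poly} to $Q(x,u)=u^\trp H(x)v$, with $v$ running through a basis. This gives a bilinear map $A$ such that $u^\trp H(x)v=f^\trp(x)A(u,v)$ whenever $f^\trp(x)u=0$.

It remains to make $A$ symmetric. The vector $K(u,v)=A(u,v)-A(v,u)$ lies in $f(x)^\perp$ if $u$ and $v$ do. So $K(u,v)\in\spn(u,v)$ for all $u,v$, by Lemma \ref{lem-gen}. By (E1), $K(\cdot,v)$ induces on $\R^p/\spn(v)$ the scalar $\ell(v)=\tr K(\cdot,v)/(p-1)$. The skew map $K(u,v)-\ell(v)u+\ell(u)v$ has its value in $\spn(v)$, hence also in $\spn(u)$, so it is zero. Thus $\Gamma_\theta(u,v)=A(u,v)-\ell(v)u$ is symmetric and meets the requirement of (H1). Lemma \ref{lem-ana} extends this from $\cT_0$ to $\cT$.\\[.5ex]
\underline{Ad Step 2.} Take the analytic $\Gamma$ of Lemma \ref{lem-ana}. By (\ref{eq-tang}) and (H1), $D_vu$ is tangent for every tangent field $u$ and every field $v$. So $R(v,w)$ leaves each $f(x)^\perp$ invariant. By Lemma \ref{lem-gen} with $d=1$ and by (E1), $R(v,w)$ is a scalar $\rho(v,w)$. The first Bianchi identity reads $\rho(v,w)u+\rho(w,u)v+\rho(u,v)w=0$, and $p\ge3$ gives $\rho=0$.

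Lemma \ref{lem-weyl} with $P=0$ yields $b=(1,\beta^\trp)^\trp$. Define $\Psi$ by (\ref{eq-Psi}), and let $\widetilde h$ consist of its last $p$ components. Then $\widetilde h^\trp\partial_u\beta=f^\trp u$, so $\widetilde h\ne0$. By (\ref{eq-dPsi}) and (H1), for every $v$ both $\widetilde h$ and $\partial_v\widetilde h$ are orthogonal to the hyperplane $\{\partial_u\beta:u\in f^\perp\}$. Hence $h=\widetilde h/\|\widetilde h\|$ does not depend on $\theta$. The function $h^\trp(x)\beta(\theta)$ has gradient $f/\|\widetilde h\|$ w.r.t.\ $\theta$. By Lemma \ref{lem-fac} it equals $g(x,\mu(x,\theta))$ with analytic $g$, and $\partial g/\partial y=1/\|\widetilde h\|>0$.\\[.5ex]
\underline{Ad Step 3.} Under (GL) we have $(\partial g/\partial y)\,f^\trp u=h^\trp\partial_u\beta$. So $\Delta(z,\tau)\ne0$ implies that the $h(z_j)$ are independent. Then $\mu(z,\theta)$ determines $\beta(\theta)$. Since $g(x,\cdot)$ is strictly increasing on the interval $\mu(x,\cT)$, the vector $\beta(\theta)$ determines $\mu(\cdot,\theta)$, and hence $\theta$.
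\eop

\noindent{\bf Remark.} By the last step and (R2), the map $\beta$ in (GL) is injective with nonsingular Jacobian, so it is a reparametrization. The dependence of the link on $x$ cannot be dropped, because statement (a) is unaffected by a strictly increasing transformation of $\mu(x,\cdot)$ which depends on $x$.

\section{Convergence of least squares estimators}
We use the adaptive regression model of \cite{FGS}. The design points $X_i$ and the responses $Y_i$ are now random, and $\thb\in\Theta$ is the true parameter point.
\begin{itemize}
\item[(A1)] For some filtration $({\cal F}_i)$, each $X_i$ is ${\cal F}_{i-1}$-measurable and each $Y_i$ is ${\cal F}_i$-measurable.
\item[(A2)] The errors $e_i=Y_i-\mu(X_i,\thb)$ are square integrable, and almost surely ${\rm E}(e_i|{\cal F}_{i-1})=0$ and $\sup_i{\rm E}(e_i^2|{\cal F}_{i-1})<\infty$.
\end{itemize}
These conditions are assumed throughout this section. By Lemma 3.1(c) of \cite{FGS-glm}, every continuous real function $\phi$ on $\cX\times\Theta$ satisfies
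\begin{equation}
\sup_{\theta\in\Theta}\Bigl|\frac1n\sum_{i=1}^n\phi(X_i,\theta)\,e_i\Bigr|\longrightarrow0\quad\mbox{a.s.} \label{eq-lln}
\end{equation}
The first theorem needs no smoothness. It contains Theorem 3.1 of \cite{FGS}, since (SI) implies (SI1).

\begin{theorem}\quad\label{thm-suff}\\
Assume (B). Suppose that (SI1) holds on $\cX\times\Theta$, or that (SI2) holds on $\cX\times\Theta$ and the algorithm employs the least squares estimators. Then $\LSn\to\thb$ a.s.
\end{theorem}

\prf From $S_n(\LSn)\le S_n(\thb)$ and (\ref{eq-lln}) it follows that, almost surely,
\begin{equation}
\int\bigl(\mu(x,\LSn)-\mu(x,\thb)\bigr)^2\,{\rm d}\xi_n(x)\longrightarrow0. \label{eq-fit}
\end{equation}
Fix such a path and a cluster point $\theta'$ of $\LSn$, and let $i(n)$ be given by Lemma \ref{lem-path}(a). Along a subsequence we have $\LSn\to\theta'$ and $\theta_{i(n)}\to\tau$, and also $\xi_n\to\xi$ and $\xi_{i(n)}\to\eta$ weakly. The matrix $M(\eta,\tau)$ is nonsingular. So the support of $\eta$ contains points $z_1,\ldots,z_p$ with $\Delta(z,\tau)\ne0$. Since $c\,\eta\le\xi$, these points belong to the support of $\xi$, and (\ref{eq-fit}) gives $\mu(z,\theta')=\mu(z,\thb)$.

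Under (SI1) it follows that $\theta'=\thb$. If the least squares estimators are employed, then (\ref{eq-fit}) along the indices $i(n)$ also gives $\mu(z,\tau)=\mu(z,\thb)$. Now (SI2) yields $\thb=\tau=\theta'$.
\eop

For the converse results we take normal errors, i.e., $e_i\sim{\rm N}(0,\sigma^2)$ independent of ${\cal F}_{i-1}$, with any fixed $\sigma^2>0$. Let $\mathbb{P}_\theta$ be the law of the whole data sequence when $\theta$ is true. The following lemma is an adaptive counterpart of the necessary condition for consistency of Wu \cite{Wu}.

\begin{lemma}\quad\label{lem-ac}\\
Let $\theta\ne\theta'$ and $\mu(z,\theta)=\mu(z,\theta')$. Suppose that, $\mathbb{P}_\theta$-almost surely, all but finitely many $X_i$ lie in $\{z_1,\ldots,z_p\}$. Then no sequence of estimators is strongly consistent at both $\theta$ and $\theta'$.
\end{lemma}

\prf Let $\Lambda_n$ be the likelihood ratio of $\theta$ to $\theta'$ for the first $n$ observations. Let $E_{m,n}$ be the event that $X_i\in\{z_1,\ldots,z_p\}$ for $m<i\le n$, and put $E_m=\bigcap_{n>m}E_{m,n}$. On $E_{m,n}$ we have $\Lambda_n=\Lambda_m$. Letting $n\to\infty$ gives
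\[
\mathbb{P}_\theta(A\cap E_m)=\int_{A\cap E_m}\Lambda_m\,{\rm d}\mathbb{P}_{\theta'}
\]
for events $A$ which depend on finitely many observations, and hence for all events. As $\mathbb{P}_\theta(\bigcup_mE_m)=1$, the law $\mathbb{P}_\theta$ is absolutely continuous w.r.t.\ $\mathbb{P}_{\theta'}$. So estimators which converge to $\theta'$ almost surely under $\mathbb{P}_{\theta'}$ also do so under $\mathbb{P}_\theta$.
\eop

Below, `in every experiment' includes every starting design, every $\thb\in\Theta$, and all errors satisfying (A1) and (A2).

\begin{theorem}\quad\label{thm-main}\\
Assume (R1), (R2), and (MF).\\
(a) Let the model be implicitly linear, and let the algorithm employ the least squares estimators. Then, in every experiment, $\LSn\to\thb$ and $M(\xi_n,\thb)\to M_*(\thb)$ a.s.\\
(b) Let the model not be implicitly linear. Then there is an experiment with finite $\cX$ which has the following property. For normal errors, every starting design, and every sequence of employed estimators $\widehat\theta_n$, the set of all $\thb\in\Theta$ at which $\widehat\theta_n$ is not strongly consistent is not a Lebesgue null set. The sets $\cX$ and $\Theta$ can be found within any prescribed nonempty open subsets of $\,\cU$ and $\cT$.
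\end{theorem}

\prf Part (a) follows from Theorems \ref{thm-IL} and \ref{thm-suff} and Lemma \ref{lem-path}(b).

For (b), restrict the model to balls in the prescribed sets. By analyticity (R1), (R2), and (MF) persist. If the restricted model satisfied (H2), then so would the full model, by (E2) and Lemma \ref{lem-ana}. Hence, by Theorem \ref{thm-IL}, the restricted model violates (SI2), and we have a map $\psi$ as in (\ref{eq-alias}).

Put $\tau=\theta^1$ and choose $z$ near $z^0$ such that $(z,\tau)$ is nondegenerate. Since $\Delta(z,\tau)\ne0$, differentiation of (\ref{eq-alias}) shows that $\psi(z,\cdot)$ has a nonsingular Jacobian at $\tau$. So it maps a small closed ball around $\tau$ diffeomorphically onto a set disjoint from that ball. Let $\Theta$ be any compact set in the restricted parameter domain which contains both sets. Take $\cX$ and $N$ from Lemma \ref{lem-trap}, with $N$ inside the ball.

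Suppose that $\widehat\theta_n$ is strongly consistent at some $\theta\in N$. By Lemmas \ref{lem-trap} and \ref{lem-ac} it is then not strongly consistent at $\psi(z,\theta)$. So, if the points of failure in $N$ form a null set, almost every point of $\psi(z,N)$ is a point of failure.
\eop

\begin{theorem}\quad\label{thm-any}\\
Assume (R1), (R2), and (MF). The least squares estimators are strongly consistent in every experiment and for every sequence of employed estimators if and only if the model is generalized linear.
\end{theorem}

\prf Sufficiency follows from Theorems \ref{thm-GL} and \ref{thm-suff}. If (GL) fails, then by Theorem \ref{thm-GL} there is a nonempty open set of $z$ for which $\mu(z,\cdot)$ is not injective. Fix any $\tau\in\cT$ and choose $z$ in this set with $(z,\tau)$ nondegenerate. Let $\theta\ne\theta'$ satisfy $\mu(z,\theta)=\mu(z,\theta')$, and let $\Theta$ be a compact subset of $\cT$ containing $\tau,\theta,\theta'$. In the experiment of Lemma \ref{lem-trap} employ the constant estimators $\widehat\theta_n=\tau$. By Lemma \ref{lem-ac}, under normal errors $\LSn$ fails to be strongly consistent at $\theta$ or at $\theta'$.
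\eop

As in Theorem 3.2 of \cite{FGS}, consistency leads to asymptotic normality.

\begin{corollary}\quad\\
In the situation of Theorem \ref{thm-main}(a), let $\thb$ be an interior point of $\Theta$. Suppose that, almost surely, ${\rm E}(e_n^2|{\cal F}_{n-1})$ converges to a constant $\sigma^2>0$ and $\frac1n\sum_{i\le n}{\rm E}\bigl(e_i^2\,1_{\{|e_i|>\varepsilon\sqrt n\}}\big|{\cal F}_{i-1}\bigr)\to0$ for all $\varepsilon>0$. Then $\sqrt n\,(\LSn-\thb)$ converges in distribution to ${\rm N}\bigl(0,\sigma^2M_*^{-1}(\thb)\bigr)$.
\end{corollary}

\prf The Hessian matrix of $S_n/(2n)$ at $\theta$ equals
\[
M(\xi_n,\theta)+\int\bigl(\mu(x,\theta)-\mu(x,\thb)\bigr)H_\theta(x)\,{\rm d}\xi_n(x)-\frac1n\sum_{i=1}^ne_iH_\theta(X_i).
\]
By Theorem \ref{thm-main}(a) and (\ref{eq-lln}) it tends to $M_*(\thb)$ a.s., uniformly on the segment from $\thb$ to $\LSn$. For large $n$ the gradient of $S_n$ vanishes at $\LSn$, so
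\[
\bigl(M_*(\thb)+o(1)\bigr)\sqrt n\,\bigl(\LSn-\thb\bigr)=n^{-1/2}\sum_{i=1}^ne_if_{\thb}(X_i).
\]
The r.h.s.\ converges in distribution to ${\rm N}(0,\sigma^2M_*(\thb))$ by the martingale central limit theorem \cite[Corollary 3.1]{HH}.
\eop

\noindent{\bf Example 1: Rational models.} Let $\mu(x,\theta)=\bigl(a_0(x)+a^\trp(x)\theta\bigr)/q(x,\theta)$, where $q(x,\theta)=c_0(x)+c^\trp(x)\theta>0$. Then
\[
\mu(x,\theta')-\mu(x,\theta)=\frac{q(x,\theta)}{q(x,\theta')}\,f_\theta^\trp(x)\,(\theta'-\theta),
\]
so (SI2) holds. A particular case is the rate law for two competing substrates, with $x=(s,t)\in(0,\infty)^2$ and $\theta\in(0,\infty)^4$,
\[
\mu(x,\theta)=\frac{\theta_1s+\theta_2t}{1+\theta_3s+\theta_4t},\qquad f_\theta(x)=(s,\,t,\,-\mu s,\,-\mu t)^\trp/q .
\]
It satisfies (R1) and (R2). It satisfies (MF) because the direction of $f_\theta(x)$ determines the local coordinates $s/t$ and $\mu$. The gradients at the points $(1,3)$, $(2,2)$, $(3,1)$ have rank two for $\theta=(1,1,1,1)$ and rank three for $\theta=(2,1,1,1)$. Under (GL) this rank could not depend on $\theta$. So the algorithm converges in every experiment when it employs least squares, whereas the conclusion of Theorem 3.1 of \cite{FGS}, which allows arbitrary employed estimators, fails in some experiment.

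\medskip\noindent{\bf Example 2: One additive covariate.} Let $m(s,\alpha)$ satisfy (R1) and (R2) with at least two parameters. Put $\mu(x,\theta)=m(s,\alpha)+\gamma t$, where $x=(s,t)$, $\theta=(\alpha,\gamma)$, and $t,\gamma\in\R$. This model satisfies (R1), (R2), and (MF). Assume (H2), and insert $u=v=\bigl(a,\,-a^\trp\nabla_\alpha m/t\bigr)$ in (\ref{eq-H}). Both sides are Laurent polynomials in $t$. Their constant terms show that $a^\trp(\nabla_\alpha^2m)\,a$, as a function of $s$, is a linear combination of the components of $\nabla_\alpha m$.

So $m$ must have vanishing intrinsic curvature. This is false for the Michaelis-Menten model $m=\alpha_1s/(\alpha_2+s)$, where a second derivative has a triple pole. It is also false for $m=\alpha_1e^{-\alpha_2s}$, where a second derivative contains $s^2e^{-\alpha_2s}$. For positive $s,\alpha_1,\alpha_2$ both are standard examples of (SI). After one linear covariate is added, both fall under Theorem \ref{thm-main}(b).

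\medskip\noindent{\bf Example 3: The second factor is needed.} Condition (IL) implies (H2) even without (MF). To see this, define $\Gamma$ by expanding $\partial_u\partial_vb$ as in (\ref{eq-b}), differentiate the equation in (IL) twice in a direction $u\in f^\perp$, and use (\ref{eq-chi}).

Now let $\mu(x,\theta)=\theta_1+\theta_2e^{\theta_3x}$ with $x\in\R$ and $\theta_2,\theta_3>0$. Two different response curves meet at most twice. So (SI) holds, and the least squares estimators are strongly consistent in every experiment. Write $E=e^{\theta_3x}$ and take $u=v=(-\theta_2xE,0,1)^\trp\in f^\perp$. The l.h.s.\ of (\ref{eq-H}) is $\theta_2x^2E$. The r.h.s.\ is a linear combination of products of one of $1,E,xE$ with one of $1,xE,x^2E^2$, and $x^2E$ is not in their span. Thus the model is not implicitly linear, and (MF) cannot be omitted from Theorems \ref{thm-IL}, \ref{thm-GL}, \ref{thm-main}, and \ref{thm-any}.

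\begin{thebibliography}{99}\small
\bibitem{BW} Bates, D.M.; Watts, D.G. (1980). Relative curvature measures of nonlinearity. {\em J. R. Stat. Soc. B} 42, 1--25.
\bibitem{BH} Box, G.E.P.; Hunter, W.G. (1965). Sequential design of experiments for nonlinear models. In: {\em Proc. IBM Scientific Computing Symposium on Statistics}, 113--137.
\bibitem{Douglas} Douglas, J. (1928). The general geometry of paths. {\em Ann. of Math.} 29, 143--168.
\bibitem{Enriques} Enriques, F. (1893). Una questione sulla linearit\`a dei sistemi di curve appartenenti ad una superficie algebrica. {\em Rend. Accad. Lincei} (5) 2.
\bibitem{FGS} Freise, F.; Gaffke, N.; Schwabe, R. (2019). Convergence of least squares estimators in the adaptive Wynn algorithm for a class of nonlinear regression models. arXiv:1909.03763. Extended version in {\em Metrika} 84 (2021). Numbers refer to the preprint.
\bibitem{FGS-glm} Freise, F.; Gaffke, N.; Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. {\em Ann. Statist.} 49, 702--722. Numbers refer to arXiv:1907.02708.
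\bibitem{FGS-p} Freise, F.; Gaffke, N.; Schwabe, R. (2023). A $p$-step-ahead sequential adaptive algorithm for D-optimal nonlinear regression design. arXiv:2307.02086.
\bibitem{GGU} Gesmundo, F.; Grosdos, A.; Uschmajew, A. (2025). Identifiability through special linear measurements. arXiv:2505.24328.
\bibitem{HH} Hall, P.; Heyde, C.C. (1980). {\em Martingale Limit Theory and Its Application.} Academic Press, New York.
\bibitem{LZ} Li, X.; Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.
\bibitem{Mairhuber} Mairhuber, J.C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. {\em Proc. Amer. Math. Soc.} 7, 609--615.
\bibitem{Pirio} Pirio, L. (2008). Sur la lin\'earisation des tissus. arXiv:0811.1810.
\bibitem{Pronzato} Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. {\em Metrika} 71, 219--238.
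\bibitem{Sontag} Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em J. Nonlinear Sci.} 12, 553--583.
\bibitem{Weyl} Weyl, H. (1921). Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung. {\em Nachr. Ges. Wiss. G\"ottingen}, 99--112.
\bibitem{Wu} Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. {\em Ann. Statist.} 9, 501--513.
\bibitem{Wynn} Wynn, H.P. (1970). The sequential generation of D-optimum experimental designs. {\em Ann. Math. Statist.} 41, 1655--1664.
\end{thebibliography}
\end{document}
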